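# Global solution of sum-of-ratios problems with a query cost independent of the number of ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global minimization of an average of $m$ ratios over a convex set in $\mathbb R^n$. Lin, Cai, Lai and Li showed that a proximal gradient algorithm solves the case $m=1$ for convex data when the numerator is nonpositive at the start. For $m\ge2$ the problem is NP-hard, and the known global methods have worst-case bounds exponential in $m$ or in $n$. We show that neither dependence is necessary when the Lipschitz constants and the distance to a solution are bounded. Apply the proximal gradient step to a random ratio and perturb its two coefficients by random signs. Then $O(\varepsilon^{-2})$ steps reach a globally $\varepsilon$-optimal point with probability $e^{-O(1/\varepsilon)}$, for all $m$ and $n$. A deterministic version finds such a point with $e^{O(1/\varepsilon)}$ first-order queries. We also determine the dimension-free oracle complexity of the smooth concave-convex problem jointly in $m$ and $\varepsilon$. For deterministic and randomized algorithms alike, it is $(\Theta(1)/(k\varepsilon))^{k/2}$, where $k$ is of order $\min\{m,1/\varepsilon\}$.

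**Keywords:** Fractional optimization · sum of ratios · global optimum · proximal gradient algorithm · oracle complexity · Sharpe ratio

**Mathematics Subject Classification:** 90C26 · 90C32 · 90C60

## 1 Introduction

The sum-of-ratios problem can be written as
$$
\min_{x\in\Omega}\ F(x):=\frac1m\sum_{i=1}^m\frac{f_i(x)}{g_i(x)},\tag{1.1}
$$
where $\Omega\subset\mathbb R^n$ is closed and convex and each $g_i$ is positive on $\Omega$. It arises when one decision must be efficient for several users or scenarios [19, 20]. We call $x\in\Omega$ *$\varepsilon$-optimal* if $F(x)\le\inf_\Omega F+\varepsilon$.

For $m=1$, Lin, Cai, Lai and Li [13] studied the proximal gradient algorithm (PGA)
$$
x^{t+1}=P_\Omega\big(x^t-\alpha[\nabla f(x^t)-c_t\nabla g(x^t)]\big),\qquad c_t=f(x^t)/g(x^t).\tag{1.2}
$$
For convex $f$ and $g$ satisfying some regularity conditions, they proved that it converges to a global minimizer whenever $f(x^0)\le0$.

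The case $m\ge2$ is much harder. Two linear ratios already give an NP-hard problem [14]; see also [9]. Proximal methods [5] and the quadratic transform [20] reach stationary points. Global methods search a space whose dimension is about $m$ or $n$, and their worst-case bounds are exponential in that dimension. We ask whether an iteration as simple as (1.2) has a global guarantee for many ratios, and how the cost of global optimality really depends on $m$.

Let $M$ bound the ratios at a solution and let $R$ bound its distance from the initial point. Let $G$ and $MG$ bound the gradients of $g_i$ and $f_i$ relative to $g_i$. Put $\Lambda=25MG^2R^2/\varepsilon$. We prove three results.

1. A randomly perturbed PGA visits an $\varepsilon$-optimal point within $\lceil800M^2G^2R^2/\varepsilon^2\rceil$ steps with probability at least $1/(1+e^\Lambda)$ (Theorem 3.3). Each step uses one ratio and one projection. The result covers nonsmooth data, unbounded sets, and any mixture of concave-convex, convex-concave and linear ratios.

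2. The algorithm can be derandomized (Theorem 3.4). An $\varepsilon$-optimal point is found with certainty after $e^{2\Lambda}\operatorname{poly}(\Lambda,M/\varepsilon)$ queries, with arithmetic polynomial in $m$ and $n$.

3. For smooth concave-convex ratios we prove matching upper and lower bounds for every $m$ and all small $\varepsilon$ (Theorem 4.1). The complexity is $\Theta(\varepsilon^{-m/2})$ for fixed $m$. It saturates at $e^{\Theta(1/\varepsilon)}$ once $m$ is of order $1/\varepsilon$.

Section 2 discusses earlier work. Section 3 develops and analyzes the algorithms, and Section 4 determines the oracle complexity. Section 5 gives two examples, and Section 6 concludes.

## 2 Related works

### 2.1 Lin, Cai, Lai and Li's approach

In [13], convergence of (1.2) to a critical point $x^*$ is deduced from the analysis of Zhang and Li [23]. The condition $f(x^0)\le0$ forces $c^*=f(x^*)/g(x^*)\le0$. Then $f-c^*g$ is convex, which makes $x^*$ globally optimal. We keep this convexity condition and impose it on each ratio at a single comparison point. It no longer excludes nonglobal local minima, but it shows in which directions they can be escaped.

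### 2.2 Outcome-space approaches

Freund and Jarre [9] reduce a sum of convex-concave ratios to a search over one parameter per ratio. Branch-and-bound methods such as [4, 12] likewise branch on quantities attached to the individual ratios. For a fixed number of linear ratios, approximation schemes are given in [7, 15], with an exponent of $1/\varepsilon$ that grows linearly in $m$.

One stage of our upper bound in Section 4.1 is a search of this kind. It uses a form of the quadratic transform [20] and, as in Vavasis's work on quadratic programs [21], a mesh proportional to $\sqrt\varepsilon$. What is added there is a localization step that gives the correct dependence on $m$.

### 2.3 Zhang, Lee, Wainwright and Jordan's approach

The closest dimension-free result we know is [24]. It minimizes an average of Lipschitz functions of *linear* forms over a Euclidean ball in time polynomial in the input size and in $e^{\varepsilon^{-2}\log(1/\varepsilon)}$. The method samples a few terms and guesses their optimal arguments. Its proof rests on uniform convergence, which has no dimension-free analogue for general convex functions [8]. Our argument does not use uniform convergence. It bounds a hitting time, a viewpoint used for Langevin dynamics in [25], but our noise lies in the span of the gradients of the data.

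## 3 Perturbed proximal gradient algorithm for sum-of-ratios problems

Fix a norm on $\mathbb R^n$ with dual norm $\|\cdot\|_*$. A *query* at $x\in\Omega$ returns, for all $i$, the values $f_i(x),g_i(x)$ and vectors $f_i'(x),g_i'(x)$. These are gradients, or fixed measurable selections of subgradients of convex functions and supergradients of concave ones.

Fix a comparison point $u\in\Omega$, unknown to the algorithm, and put $r_i=f_i(u)/g_i(u)$. The main case is that $u$ is a global minimizer.

**Assumption 1.** There are known constants $M,G>0$ such that, for all $i$ and all $x\in\Omega$,
$$
|r_i|\le M,\qquad\|g_i'(x)\|_*\le G\,g_i(x),\qquad\|f_i'(x)\|_*\le MG\,g_i(x).
$$

**Assumption 2.** For all $i$ and all $x\in\Omega$, the vector $f_i'(x)-r_ig_i'(x)$ is a subgradient at $x$ of the restriction of $f_i-r_ig_i$ to $\Omega$.

Assumption 2 holds if each $f_i$ is convex and one of the following applies, the choice depending on $i$:

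- (a) $g_i$ is convex and $f_i(u)\le0$;
- (b) $g_i$ is concave and $f_i(u)\ge0$;
- (c) $g_i$ is affine.

Case (a) is the setting of [13], and case (b) is that of [9]. No sign is prescribed for the numerators away from $u$.

### 3.1 Development of the algorithm

We use a step map $S$ with values in $\Omega$ and a function $D\ge0$ that satisfy the standard mirror descent inequality [16]
$$
D(u,S(x,v))\le D(u,x)+\langle v,u-x\rangle+\tfrac12\|v\|_*^2.\tag{3.1}
$$
We need two cases.

- *Euclidean case.* Take $S(x,v)=P_\Omega(x-v)$ and $D(u,x)=\frac12\|u-x\|_2^2$. Inequality (3.1) follows from nonexpansiveness of the projection.
- *Entropic case.* On the simplex with the $\ell_1$ norm, take $S(x,v)_j\propto x_je^{-v_j}$ and $D(u,x)=\sum_ju_j\log(u_j/x_j)$ for $x>0$. Inequality (3.1) follows from Hoeffding's lemma.

Choose $x^0\in\Omega$, an accuracy $\varepsilon>0$, and $D_0>0$ with $D(u,x^0)\le D_0$. Set
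$$
\alpha=\frac{\varepsilon}{400M^2G^2},\qquad\lambda=\frac{50MG^2}{\varepsilon},\qquad\Lambda=\lambda D_0,\qquad T=\Big\lceil\frac{32M\Lambda}{\varepsilon}\Big\rceil .
$$
Let $c_i(x)$ be the projection of $f_i(x)/g_i(x)$ onto $[-M,M]$. The $4m$ *successors* of $x$, counted with multiplicity, are
$$
S\Big(x,\ \frac{\alpha}{g_i(x)}\big[(1+8s)f_i'(x)-(c_i(x)+8Ms')\,g_i'(x)\big]\Big),\qquad 1\le i\le m,\quad s,s'\in\{-1,1\}.\tag{3.2}
$$

> **Algorithm 1 (Perturbed PGA).** For $t=0,\dots,T-1$, let $x^{t+1}$ be a uniformly random successor of $x^t$.

Without the signs and the clipping, the Euclidean form of (3.2) is the step (1.2) for the $i$-th ratio, with step size $\alpha/g_i(x)$.

### 3.2 Convergence analysis

Replacing $(f_i,\varepsilon,M)$ by $(f_i/M,\varepsilon/M,1)$ changes neither the successors nor $\lambda,\Lambda,T$. The definitions, lemmas and proofs in the rest of Section 3 refer to these normalized data, so that $M=1$. The theorems are stated for general $M$.

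For $x\in\Omega$, define
$$
a_i=\frac{\langle f_i'(x),u-x\rangle}{g_i(x)},\qquad b_i=\frac{\langle g_i'(x),u-x\rangle}{g_i(x)},\qquad e_i=r_i-\frac{f_i(x)}{g_i(x)}-a_i+r_ib_i .
$$
Since $f_i(u)-r_ig_i(u)=0$, we have
$$
g_i(x)e_i=\big[f_i(u)-f_i(x)-g_i(x)a_i\big]-r_i\big[g_i(u)-g_i(x)-g_i(x)b_i\big].\tag{3.3}
$$
Thus $e_i\ge0$ by Assumption 2. Put
$$
\omega_i=\min\{a_i^2,|a_i|\}+\min\{b_i^2,|b_i|\},\qquad
\ell_i(x)=\frac{f_i(x)}{g_i(x)}-r_i+\frac{e_i+\omega_i}{2},\qquad \ell=\frac1m\sum_i\ell_i .
$$
Call $x$ *good* if $\ell(x)\le\varepsilon$. Every good point satisfies $F(x)\le F(u)+\varepsilon$. The extra terms in $\ell$ will be used in Section 4.

The first lemma bounds the failure of convexity of a ratio in terms of the two numbers $a_i$ and $b_i$.

**Lemma 3.1.** *For every $x\in\Omega$ and every $i$, we have $a_i-c_i(x)b_i\le-\ell_i(x)+3\omega_i$.*

*Proof.* Drop the index and write $c=c_i(x)$. By the definition of $e$,
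$$
a-cb=r-\frac{f(x)}{g(x)}+(r-c)b-e .
$$
It therefore suffices to prove
$$
(r-c)b\le\tfrac52\omega+\tfrac12e.\tag{3.4}
$$
Both $r$ and $c$ lie in $[-1,1]$. If $\max\{|a|,|b|\}>1$, then $(r-c)b\le2|b|\le2\omega$.

Otherwise $\omega=a^2+b^2$. Since $c$ is the projection of $f(x)/g(x)$ onto an interval containing $r$,
$$
|r-c|\le|r-f(x)/g(x)|\le|a|+|b|+e .
$$
Combined with $|r-c|\le2$, this gives $|r-c|\le|a|+|b|+\min\{e,2\}\le|a|+|b|+\sqrt{2e}$. Hence
$$
(r-c)b\le|ab|+b^2+\sqrt{2e}\,|b|\le\tfrac12a^2+\tfrac52b^2+\tfrac12e,
$$
which proves (3.4). ∎

The random signs compensate for the error $3\omega_i$ when progress is measured by the potential
$$
W(x)=e^{-\lambda D(u,x)}\in(0,1].
$$

**Lemma 3.2.** *If $x$ is not good, then the average of $W$ over the successors of $x$ is at least $e^{\varepsilon/16}W(x)$.*

*Proof.* Let $x^+=S(x,v)$ be the successor indexed by $(i,s,s')$. We have $\lambda\alpha=1/8$, and Assumption 1 gives $\|v\|_*\le18\alpha G$. Therefore $\frac\lambda2\|v\|_*^2\le\frac18\cdot162\,\alpha G^2\le\varepsilon/16$. By (3.1) and Lemma 3.1,
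$$
\frac{W(x^+)}{W(x)}\ge\exp\Big(\frac{\ell_i(x)-3\omega_i}{8}-sa_i+s'b_i-\frac\varepsilon{16}\Big).\tag{3.5}
$$
The average of $e^{-sa_i+s'b_i}$ over the signs is $\cosh a_i\cosh b_i$.

For $|z|\le1$ we have $\log\cosh z\ge\log(1+z^2/2)\ge3z^2/8$. For $|z|\ge1$, convexity gives $\log\cosh z\ge|z|\log\cosh1\ge3|z|/8$. Thus $\cosh a_i\cosh b_i\ge e^{3\omega_i/8}$.

The average of (3.5) over the signs is consequently at least $e^{\ell_i(x)/8-\varepsilon/16}$. By Jensen's inequality, its average over $i$ is at least $e^{\ell(x)/8-\varepsilon/16}\ge e^{\varepsilon/16}$. ∎

**Theorem 3.3.** *Under Assumptions 1 and 2, with probability at least $1/(1+e^\Lambda)$, one of the iterates $x^0,\dots,x^T$ of Algorithm 1 is good. In particular,*
$$
\mathbb P\Big(\min_{t\le T}F(x^t)\le F(u)+\varepsilon\Big)\ge\frac{1}{1+\exp(50MG^2D_0/\varepsilon)} .
$$

*Proof.* Let $\tau$ be the first time at which the iterate is good. By Lemma 3.2,
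$$
Z_t=W(x^{t\wedge\tau})\,e^{-\varepsilon(t\wedge\tau)/16}
$$
is a submartingale. It satisfies $Z_0\ge e^{-\Lambda}$ and $Z_T\le1$. On the event $\tau>T$ we have $Z_T\le e^{-\varepsilon T/16}\le e^{-2\Lambda}$. With $p=\mathbb P(\tau\le T)$, it follows that
$$
e^{-\Lambda}\le\mathbb EZ_T\le p+(1-p)e^{-2\Lambda}.
$$
Solving for $p$ gives $p\ge1/(1+e^\Lambda)$. ∎

The best iterate of $\lceil(1+e^\Lambda)\log(1/\beta)\rceil$ independent runs therefore has value at most $F(u)+\varepsilon$ with probability at least $1-\beta$.

The theorem also recovers the convex rate. If $g_i\equiv1$ and $\|f_i'\|_*\le A$, take $G=A/M$ and let $M\to\infty$. Then $\Lambda\to0$, while $T=\lceil1600A^2D_0/\varepsilon^2\rceil$.

### 3.3 A deterministic algorithm

In the Euclidean case $W(x)=\kappa(x,u)$, where $\kappa(x,y)=e^{-\lambda\|x-y\|_2^2/2}$ is the Gaussian kernel. We can therefore follow all successors and then thin the population, while nearly preserving its average potential for *every* $u$. The thinning rule is a greedy form of Maurey's sampling argument [2], closely related to kernel herding [6]. Put
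$$
N=\big\lceil(32M/\varepsilon)^2e^{2\Lambda}\big\rceil .
$$

> **Algorithm 2 (Deterministic version).** Let $X_0$ consist of $N$ copies of $x^0$. Given $X_t$, let $Y$ be the list of the $4mN$ successors of its members. For $j=1,\dots,N$, choose $y_j\in Y$, with repetitions allowed, to minimize
> $$\sum_{l<j}\kappa(y,y_l)-\frac{j}{|Y|}\sum_{y'\in Y}\kappa(y,y')$$
> over $y\in Y$. Set $X_{t+1}=(y_1,\dots,y_N)$. Output a member of $X_0,\dots,X_T$ with the least value of $F$.

**Theorem 3.4.** *Under Assumptions 1 and 2 in the Euclidean case, one of the lists $X_0,\dots,X_T$ contains a good point. Hence Algorithm 2 returns a point with value at most $F(u)+\varepsilon$. It uses $N(T+1)$ queries, $4mNT$ projections, and $O(m^2nN^2T)$ arithmetic operations and evaluations of the exponential.*

*Proof.* The Gaussian kernel is positive definite, so $\kappa(x,y)=\langle\Phi(x),\Phi(y)\rangle$ for a map $\Phi$ into the unit sphere of a Hilbert space. Fix $t$, let $\mu$ be the average of $\Phi$ over $Y$, and put $\Sigma_j=\sum_{l\le j}(\Phi(y_l)-\mu)$.

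Expanding the square shows that $y_j$ minimizes $\|\Sigma_{j-1}+\Phi(y)-\mu\|^2$ over $y\in Y$. The average of this quantity over $Y$ is $\|\Sigma_{j-1}\|^2+1-\|\mu\|^2$. Thus $\|\Sigma_N\|^2\le N$.

Let $V_t$ be the average of $W$ over $X_t$. Pairing $\Sigma_N/N$ with $\Phi(u)$ shows that $V_{t+1}$ differs from the average of $W$ over $Y$ by at most $N^{-1/2}\le\varepsilon e^{-\Lambda}/32$. If $X_t$ has no good point and $V_t\ge e^{-\Lambda}$, Lemma 3.2 gives
$$
V_{t+1}\ge\big(e^{\varepsilon/16}-\varepsilon/32\big)V_t\ge e^{\varepsilon/32}V_t .
$$
We have $V_0\ge e^{-\Lambda}$. If none of $X_0,\dots,X_T$ had a good point, one further step would give $V_{T+1}\ge e^{\varepsilon(T+1)/32-\Lambda}>1$, which is impossible. The arithmetic is dominated by forming the kernel matrix of $Y$. ∎

## 4 Oracle complexity of the sum-of-ratios problem

All norms in this section are Euclidean. Fix $K\ge8$. Let $\mathcal C_m$ be the class of problems (1.1), in any dimension, with the following properties:

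- $\Omega$ is compact and convex, with diameter at most $K$.
- The functions $f_i,g_i$ are convex and differentiable near $\Omega$.
- On $\Omega$, we have $-K\le f_i\le-1$ and $1\le g_i\le K$.
- On $\Omega$, all their gradients have norm at most $K$ and are $K$-Lipschitz.

Since $1/K\le|F|\le K$, additive accuracy $\varepsilon$ for $F$ is equivalent to relative accuracy of order $\varepsilon$ for the sum of the ratios. So the bounds below are not an effect of dividing by $m$.

An algorithm knows $\Omega,m,K,\varepsilon$, makes queries in $\Omega$, and outputs a point of $\Omega$. Let $Q_{\rm det}(m,\varepsilon)$ be the least number of queries with which a deterministic algorithm finds an $\varepsilon$-optimal point for every problem in $\mathcal C_m$. Define $Q_{\rm ran}(m,\varepsilon)$ in the same way for randomized algorithms with success probability at least $1/2$.

**Theorem 4.1.** *Let $c_0=1/(2\cdot864^2)$. There is a constant $C$, depending only on $K$, such that for all $m\ge1$ and $0<\varepsilon\le c_0$,*
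$$
\Big(\frac{2c_0}{k\varepsilon}\Big)^{k/2}\le Q_{\rm ran}(m,\varepsilon)\le Q_{\rm det}(m,\varepsilon)\le\Big(\frac{C}{k\varepsilon}\Big)^{k/2},\qquad k=\min\{m,\lfloor c_0/\varepsilon\rfloor\}.
$$
*In particular, both complexities are $e^{\Theta(1/\varepsilon)}$, uniformly for $m\ge c_0/\varepsilon$.*

### 4.1 The upper bound

Here $C$ and the constants in $O(\cdot)$ depend only on $K$, and $C$ may change from line to line. Let $u$ be a global minimizer. Assumptions 1 and 2 hold with $M=G=K$, and we take $D_0=K^2/2$.

If $k<m$, then $k\ge c_0/(2\varepsilon)$ and $k\varepsilon\le1$. The bound $e^{O(1/\varepsilon)}$ from Theorem 3.4 is then at most $(C/(k\varepsilon))^{k/2}$. It remains to treat $k=m$, for which $m\varepsilon\le1$.

Define $\xi(x)\in\mathbb R^m$ by $\xi_i(x)=\frac12\log|f_i(x)|-\log g_i(x)$. The range of this map can have diameter of order $\sqrt m$. We first locate $\xi(u)$ to within a constant.

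**Lemma 4.2.** *With at most $C^m$ queries, one can compute a list of at most $C^m$ points containing some $\bar x$ with $\|\xi(\bar x)-\xi(u)\|\le3K^3$.*

*Proof.* Run Algorithm 2 with accuracy $K/(2m)$, which is accuracy $1/(2m)$ for the normalized data. Then $\Lambda=O(m)$ and $N(T+1)\le C^m$. Let $\bar x$ be a good point among those generated.

Since $F(\bar x)\ge F(u)$, goodness gives $\sum_i(e_i+\omega_i)\le1$. In particular $|a_i|,|b_i|,e_i\le1$, and so
$$
\sum_i(a_i^2+b_i^2+e_i^2)\le1 .
$$
Both brackets in (3.3) are nonnegative by convexity, and the normalized ratios satisfy $r_i\le-K^{-2}$. Returning to the original data, we obtain
$$
|f_i(u)-f_i(\bar x)|\le K^2(|a_i|+e_i),\qquad|g_i(u)-g_i(\bar x)|\le K^3(|b_i|+e_i).
$$
As $|f_i|,g_i\ge1$, it follows that $|\xi_i(u)-\xi_i(\bar x)|\le K^3(|a_i|+|b_i|+2e_i)$. By the Cauchy–Schwarz inequality, $\|\xi(u)-\xi(\bar x)\|^2\le6K^6$. ∎

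For $\zeta\in\mathbb R^m$, define
$$
f_\zeta=-\Big(\frac1m\sum_ie^{\zeta_i}\sqrt{|f_i|}\Big)^2,\qquad g_\zeta=\frac1m\sum_ie^{2\zeta_i}g_i,\qquad F_\zeta=f_\zeta/g_\zeta .
$$
Adding a multiple of $\mathbf 1=(1,\dots,1)$ to $\zeta$ does not change $F_\zeta$.

**Lemma 4.3.** *The following statements hold.*

*(i) $F\le F_\zeta$ on $\Omega$.*

*(ii) If $\zeta=\xi(u)+\rho$ with $\|\rho\|\le1$, then $F_\zeta(u)\le F(u)+4K\|\rho\|^2/m$.*

*(iii) If $\|\zeta\|_\infty\le4K^3$, then $F_\zeta$ can be minimized over $\Omega$ to accuracy $\varepsilon/2$ with $O(\varepsilon^{-1/2})$ queries.*

*Proof.* Item (i) is the Cauchy–Schwarz inequality applied to $e^{\zeta_i}\sqrt{g_i}$ and $\sqrt{|f_i|/g_i}$.

For (ii), put $q_i=|f_i(u)|/g_i(u)\le K$. Using $A^2/B\ge2A-B$ for $B>0$, we get
$$
-F_\zeta(u)=\frac{(\frac1m\sum_iq_ie^{\rho_i})^2}{\frac1m\sum_iq_ie^{2\rho_i}}\ge\frac1m\sum_iq_i-\frac1m\sum_iq_i(e^{\rho_i}-1)^2 .
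$$
The claim follows from $|e^{\rho_i}-1|\le2|\rho_i|$.

For (iii), write $f_\zeta=-m^{-2}\sum_{i,j}e^{\zeta_i+\zeta_j}\sqrt{|f_i||f_j|}$. The geometric mean is concave and increasing, and each $|f_i|$ is concave with values in $[1,K]$. Hence $f_\zeta$ is convex with an $O(1)$-Lipschitz gradient. The same is true of $g_\zeta$, and $g_\zeta\ge\nu:=e^{-8K^3}$.

We use Nesterov's method [18, Theorem 2]. For a convex function with $L$-Lipschitz gradient on a closed convex set of diameter at most $K$, it attains error $2LK^2/j^2$ from $j$ gradients evaluated in that set.

Maintain an interval $[\theta_-,\theta_+]$ such that $\theta_-\le\min F_\zeta$ and some known point has $F_\zeta\le\theta_+$. By (i), we can start with $[-K,0]$. Let $\theta<0$ be the midpoint and $\Delta$ the length. Minimize the convex function $f_\zeta-\theta g_\zeta$ to accuracy $\nu\Delta/4$, which takes $O(\Delta^{-1/2})$ queries.

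If the value found is at most $\nu\Delta/4$, the point found has $F_\zeta\le\theta+\Delta/4$, and we set $\theta_+=\theta+\Delta/4$. Otherwise $\min(f_\zeta-\theta g_\zeta)>0$, and we set $\theta_-=\theta$. In both cases the new length is at most $3\Delta/4$. We stop when the length is at most $\varepsilon/2$. The costs are bounded by a geometric series with sum $O(\varepsilon^{-1/2})$. ∎

*Proof of the upper bound for $k=m$.* Let $\eta=\sqrt{m\varepsilon/(8K)}\le1$. The ball of radius $3K^3$ in $\mathbf 1^\perp$ contains an $\eta$-net $\mathcal N$ with at most $(7K^3/\eta)^{m-1}$ points. For every $x$ in the list of Lemma 4.2 and every $\zeta\in\xi(x)+\mathcal N$, apply Lemma 4.3(iii). Return the resulting point with the least value of $F$.

For $x=\bar x$, one of these vectors has the form $\zeta=\xi(u)+\sigma\mathbf 1+\rho$ with $\sigma\in\mathbb R$ and $\|\rho\|\le\eta$. The corresponding point $\hat x$ satisfies
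$$
F(\hat x)\le F_\zeta(\hat x)\le F_\zeta(u)+\varepsilon/2\le F(u)+\varepsilon .
$$
The number of queries is at most $C^m(m\varepsilon)^{-(m-1)/2}\varepsilon^{-1/2}$. This is at most $(C/(m\varepsilon))^{m/2}$ after enlarging $C$. ∎

### 4.2 The lower bound

The hard problem has many separated wells. All but one are blocked, and testing a well requires solving a hard convex problem. The convex problems are of Nemirovski–Yudin type [17], smoothed as in [10], with random directions as in [22]. A similar use of many independent convex problems occurs in [3], and regularization of a difference of convex functions appears in [11]. The main task is to show that a query makes progress in only one well.

*Step 1: construction.* Put $d=k-1$ and
$$
\delta=3\sqrt{k\varepsilon},\qquad J=\lfloor1/(9\delta)\rfloor,\qquad\gamma=\delta^2/J,\qquad\Gamma=4\delta^2\sqrt J .
$$
Since $k\varepsilon\le c_0$, we have $\delta<1/288$. It follows that $J\ge32$, $J\ge1/(18\delta)$ and $\Gamma^2\le\gamma/5$.

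Let $E=\{y\in\mathbb R^d:\|y\|^2+(\sum_jy_j)^2\le1\}$. Its volume is $k^{-1/2}$ times that of the unit ball. Choose a maximal $8\delta$-separated set $\mathcal P\subset\frac12E$ of *centers*. Comparing volumes gives
$$
|\mathcal P|\ge k^{-1/2}(16\delta)^{-d}.\tag{4.1}
$$
For $d=0$ there is a single center. Define
$$
B(y)=\tfrac12\|y\|^2-\tfrac12\big(\delta-\operatorname{dist}(y,\mathcal P)\big)_+^2 .
$$
This function is convex. Indeed, for $d\ge1$ it is the supremum of $\langle y,y'\rangle-\frac12\|y'\|^2$ over all $y'$ with $\operatorname{dist}(y',\mathcal P)\ge\delta$.

For $p\in\mathcal P$ and $1\le j\le J$, draw independent uniform unit vectors $v_{p,j}\in\mathbb R^{n'}$, where $n'$ will be large. Put $v_{p,J+1}=0$. For $w=(y,z)\in\mathbb R^d\times\mathbb R^{n'}$, define the affine *pieces*
$$
\pi_{p,j}(w)=\tfrac12\|y\|^2-\tfrac12\|y-p\|^2+\Gamma\langle v_{p,j},z\rangle+(J-j)\gamma,\qquad1\le j\le J+1 .
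$$
Draw $p^*\in\mathcal P$ uniformly and independently. Let $h$ be the maximum of $B(y)$ and all the pieces except $\pi_{p^*,J+1}$. Set
$$
H(w)=\min_{w'}\big\{h(w')+\tfrac12\|w-w'\|^2\big\},\qquad\Psi(w)=H(w)-\tfrac14\|y\|^2 .
$$
The Moreau envelope $H$ is convex, and its gradient $w-\operatorname{prox}_h(w)$ is 1-Lipschitz. Completing the square gives
$$
\Psi(y,z)=\min_{y',z'}\Big\{h(y',z')-\tfrac12\|y'\|^2+\tfrac14\|y-2y'\|^2+\tfrac12\|z-z'\|^2\Big\},\tag{4.2}
$$
and the minimum is attained at $\operatorname{prox}_h(y,z)$.

*Step 2: representation by ratios.* Let
$$
\Omega=\Big\{(y_0,y,z):y\in E,\ y_0=\sum_{j=1}^dy_j,\ \|z\|\le1\Big\}.
$$
Its diameter is at most $2\sqrt2$, and $|y_j|\le1$ on $\Omega$ for $0\le j\le d$. Define
$$
f_j=-(y_j+2),\quad g_j=\frac4{y_j+2}\quad(1\le j\le d),\qquad f_k=H(y,z)+y_0-4,\quad g_k=1 .
$$
We have $h\ge-\delta^2/2$ and $h(0)\le\delta^2$. On $\Omega$ this gives $-\delta^2/2\le H\le1+\delta^2$ and $\frac12\|\nabla H\|^2\le H-\inf h\le2$. All the bounds defining the class therefore hold with $K=8$.

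On $\Omega$, the sum of these $k$ ratios is $\Psi-d-4$. Repeat each ratio $\lfloor m/k\rfloor$ times and fill the remaining places with the constant ratio $-1/1$. This gives a problem in $\mathcal C_m$ with
$$
F=\vartheta\Psi+\text{constant},\qquad\vartheta=\lfloor m/k\rfloor/m\ge1/(2k).\tag{4.3}
$$

*Step 3: a simulated run.* Suppose an algorithm makes $Q$ queries, where $Q+1\le J|\mathcal P|/4$. Count its output as one more query. We run it against the following simulated oracle.

Initially no piece is revealed. Let $h_t$ be the maximum of $B$ and the pieces revealed in the first $t$ steps. Given the $t$-th query $w_t=(y_t,z_t)$, the oracle does three things:

1. It computes $\bar w=(\bar y,\bar z)=\operatorname{prox}_{h_{t-1}}(w_t)$ and a center $p_t$ nearest to $\bar y$, with a fixed rule for ties.
2. It reveals the first unrevealed piece among $\pi_{p_t,1},\dots,\pi_{p_t,J+1}$, if there is one.
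3. It answers with the Moreau envelope of $h_t$ in place of $H$.

This run does not depend on $p^*$. Consider the following events.

- (E1) For each $t$, every piece unrevealed before step $t$ has $\Gamma|\langle v_{p,j},z_t\rangle|\le\gamma/5$.
- (E2) Any two of the vectors $v_{p,j}$ with distinct indices have inner product at most $1/(4J)$ in absolute value.
- (E3) Fewer than $J$ pieces with center $p^*$ are ever revealed.

Conditionally on the history before step $t$ and on the algorithm's random choices, $z_t$ is fixed and each unrevealed random vector is still uniform. A uniform unit vector $v$ satisfies $\mathbb E\langle v,z\rangle^2\le1/n'$ for $\|z\|\le1$. By Chebyshev's inequality and a union bound, (E1) and (E2) both hold with probability at least $11/12$ when $n'$ is large.

At most $(Q+1)/J\le|\mathcal P|/4$ centers have $J$ or more revealed pieces. So (E3) has probability at least $3/4$. All three events hold with probability at least $2/3$, and we assume them from now on.

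*Step 4: the simulated answers are correct.* Fix $t$ and let $w'=(y',z')=\operatorname{prox}_{h_t}(w_t)$. Both $h_{t-1}$ and $h_t$ are $\Gamma$-Lipschitz in $z$. Hence $\bar w$ and $w'$ lie in the set $U=\{(y,z):\|z-z_t\|\le\Gamma\}$.

By (E1) and $\Gamma^2\le\gamma/5$, every piece unrevealed before step $t$ satisfies, on $U$,
$$
\Gamma|\langle v_{p,j},z\rangle|\le\tfrac25\gamma,\qquad\pi_{p,j}(y,z)\le B(y)+\tfrac32\delta^2-\tfrac12\|y-p\|^2.\tag{4.4}
$$
In particular $0\le h_t-h_{t-1}\le\frac32\delta^2$ on $U$. Adding the strong convexity inequalities for the two proximal problems gives
$$
\|w'-\bar w\|^2\le(h_t-h_{t-1})(\bar w)-(h_t-h_{t-1})(w')\le\tfrac32\delta^2 .
$$

Now take a piece $\pi_{p,j}$ that is still unrevealed after step $t$.

- If $p\ne p_t$, then $\|\bar y-p\|\ge4\delta$, so $\|y'-p\|\ge2\delta$. By (4.4), $\pi_{p,j}(w')\le B(y')$.
- If $p=p_t$, then a piece with the same center and a smaller index was revealed at step $t$. By (4.4), that piece exceeds $\pi_{p,j}$ at $w'$ by at least $\gamma-\frac45\gamma>0$.

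Thus $h(w')\le h_t(w')$. By (E3), $h_t\le h$ everywhere. It follows that $w'=\operatorname{prox}_h(w_t)$, and that the two envelopes have the same value and gradient at $w_t$. By induction on $t$, the simulated run coincides with the true run.

*Step 5: the output is not $\varepsilon$-optimal.* Let $w_t$ be the output and $w'$ its proximal point. By (4.2), $\Psi(w_t)\ge h(w')-\frac12\|y'\|^2$.

If $\operatorname{dist}(y',\mathcal P)\ge\delta/2$, the bound $h\ge B$ gives $\Psi(w_t)\ge-\delta^2/8$. Otherwise $\|y'-p\|<\delta/2$ for some center $p$. If $p\ne p^*$, use the piece $\pi_{p,J+1}$. If $p=p^*$, use the unrevealed piece $\pi_{p^*,J}$ and (4.4). In all cases,
$$
\Psi(w_t)\ge-\delta^2/8-\gamma\ge-\delta^2/4 .
$$

Next, put $z^*=-\frac1{2\sqrt J}\sum_{j\le J}v_{p^*,j}$. By (E2), $\|z^*\|\le1$ and
$$
\Gamma\langle v_{p^*,j},z^*\rangle\le-\tfrac32\delta^2\quad(j\le J),\qquad\Gamma\langle v_{p,j},z^*\rangle\le\tfrac12\delta^2\quad(p\ne p^*).
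$$
Since $(J-j)\gamma\le\delta^2$ and the centers are $8\delta$-separated, we get $h(p^*,z^*)\le\frac12\|p^*\|^2-\frac12\delta^2$. Now $2p^*\in E$, and (4.2) gives $\Psi(2p^*,z^*)\le-\delta^2/2$.

By (4.3), the error of the output is at least $\delta^2/(8k)>\varepsilon$. This happens with probability at least $2/3$ over the instance and the algorithm, so the algorithm fails with probability at least $2/3$ on some fixed instance.

We conclude that $Q_{\rm ran}+1>J|\mathcal P|/4$. Using $J\ge32$ and (4.1),
$$
Q_{\rm ran}(m,\varepsilon)\ge\frac{J|\mathcal P|}8\ge\frac{(16\delta)^{-(k-1)}}{144\,\delta\sqrt k}\ge(288\delta)^{-k}=\Big(\frac{2c_0}{k\varepsilon}\Big)^{k/2}.
$$
This completes the proof of Theorem 4.1. ∎

## 5 Examples

### 5.1 Sharpe ratio maximization over many scenarios

Consider $n\ge2$ assets and $m$ scenarios, with mean return vectors $\mu_i$ and positive definite covariance matrices $V_i$. Let $\Omega$ be the simplex. We wish to maximize the average Sharpe ratio
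$$
\overline{SR}(x)=\frac1m\sum_{i=1}^m\frac{\mu_i^\top x}{\sqrt{x^\top V_ix}} .
$$
The model in [13] is the case $m=1$. Put $f_i(x)=-\mu_i^\top x$, $g_i(x)=\sqrt{x^\top V_ix}$ and $\sigma_{ij}=\sqrt{(V_i)_{jj}}$. Let $M>0$ bound the absolute Sharpe ratio of every feasible portfolio in every scenario. Let $G=\max_{i,j}\sigma_{ij}/\min_\Omega g_i$.

**Corollary 5.1.** *Let $u\in\Omega$ have nonnegative expected return in every scenario. Start the entropic version of Algorithm 1 at the equally weighted portfolio. With probability at least $1/(1+n^{50MG^2/\varepsilon})$, it visits a portfolio $x$ with $\overline{SR}(x)\ge\overline{SR}(u)-\varepsilon$ within $\lceil1600M^2G^2\varepsilon^{-2}\log n\rceil$ steps.*

*Proof.* The Cauchy–Schwarz inequality gives $\|\nabla g_i(x)\|_\infty\le\max_j\sigma_{ij}\le Gg_i(x)$. Evaluating the Sharpe ratio at the vertices gives $|\mu_{ij}|\le M\sigma_{ij}\le MGg_i(x)$. Thus Assumption 1 holds, and Assumption 2 holds by case (a). Apply Theorem 3.3 with $D_0=\log n$. ∎

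For fixed $M$, $G$ and $\varepsilon$, repetition yields a randomized algorithm that is polynomial in both the number of assets and the number of scenarios.

### 5.2 An example showing that the sign must be imposed at the solution

For one ratio, $f(x^0)\le0$ implies that the numerator is nonpositive at every minimizer. For two ratios this implication fails, and a sign condition at the initial point gives no dimension-free guarantee.

**Proposition 5.2.** *There are problems with $m=2$ in dimension $n+1$ that have the following properties. The data are convex and semi-algebraic, with Lipschitz gradients. Assumption 1 holds with $M=5$ and $G=4$ on a set of diameter at most $3$. Both numerators are negative at $x^0$. Yet finding a $\frac15$-optimal point with probability $1/2$ requires at least $\frac12e^{n/8}-1$ queries in the worst case.*

*Proof.* Let $\Omega=\{(y,z)\in\mathbb R\times\mathbb R^n:|y|\le1,\ \|z\|_2\le1\}$ and $x^0=(-1,0)$. For a uniform random unit vector $v$, set
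$$
f_1=y,\qquad g_1=1+4\big(\langle v,z\rangle-\tfrac12\big)_+^2,\qquad f_2=-2y-3,\qquad g_2=1 .
$$
The stated properties of the data follow directly. We have $F(1,v)=-9/4$, whereas $F\ge-2$ wherever $\langle v,z\rangle\le1/2$.

Run the algorithm with the answers corresponding to $g_1\equiv1$. Its $Q$ queries and its output are then independent of $v$. By the spherical cap bound [1, Lemma 2.2], each of these points has $\langle v,z\rangle>1/2$ with probability at most $e^{-n/8}$. If none does, the run coincides with the true run and the output has error at least $1/4$. The success probability is therefore at most $(Q+1)e^{-n/8}$. ∎

## 6 Conclusion

The convexity condition that makes PGA globally optimal for one ratio also gives a global guarantee for any number of ratios, once the two coefficients of the step are perturbed. The query bound depends on neither the number of ratios nor the dimension, and it can be attained deterministically. For smooth concave-convex ratios, Theorem 4.1 determines the oracle complexity up to a factor $e^{O(k)}$, where $k$ is of order $\min\{m,1/\varepsilon\}$.

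The guarantees are exponential in $MG^2R^2/\varepsilon$, and the lower bound shows that exponential dependence on $1/\varepsilon$ cannot be avoided. We have not optimized the constants or tested the algorithms numerically.
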